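# Choosing Which Outcomes to Observe for Variance Estimation in High-Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the residual variance and the proportion of explained variation when $N$ Gaussian predictor vectors in $\mathbb R^p$ are available, but only $n$ outcomes can be measured. Under random sampling, the asymptotic variance of the random-effects maximum likelihood estimator (MLE) is determined by the Marčenko-Pastur distribution. If $p/n\to\rho$ and $\log N=o(n)$, then every subsample of size $n$ has this same limiting spectrum, and we show that no selection based on the predictors alone can reduce the local minimax risk. However, selection based on earlier outcomes can. We find the exact local minimax risk over all sequential designs and all estimators whenever $N/n\to\infty$. It equals the asymptotic variance of the usual MLE under a simple two-stage design. It is bounded in $\rho$, whereas the variance under random sampling grows linearly. We also give an explicit variance reduction for every fixed ratio $N/n>1$, and show that the minimax rate for arbitrary $n,p,N$ is $\min\{1,\ n^{-1}+p/(n^2\log(eN/n))\}$. The regression parameter is fixed and need not be sparse.

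## 1 INTRODUCTION

Predictors are often much cheaper than outcomes. A biobank may hold genotypes for a large cohort, while gene expression can be measured for only a few of its members. An investigator who wants to estimate the heritability of such a trait may decide whom to measure in three ways:

(i) At random.

(ii) By looking at the predictors, e.g. by maximizing the Fisher information over subsamples.

(iii) By looking at the predictors and at the outcomes measured so far.

Dicker & Erdogdu (2016) analyzed option (i) for Gaussian predictors and fixed effects. They showed that the random-effects MLE is asymptotically normal, with a variance that depends on the design matrix only through its spectrum. This paper asks whether (ii) or (iii) can improve on that variance, and by how much.

The spectral formula suggests that nothing can be gained, because a pool of subexponential size contains no subsample with an unusual limiting spectrum. This conclusion is correct for (ii) and false for (iii). The information contains one additional, non-spectral term, which measures uncertainty about the regression parameter in the direction of its own ridge estimate. A vanishing fraction of the sample, spent on individuals with extreme predicted outcomes, removes that uncertainty. No design can do more.

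The effect can be large. As $\rho=\lim p/n$ grows, the asymptotic variance for the proportion of explained variation $r_0^2$ behaves like $2\rho$ under (i) and (ii). The optimal variance under (iii) tends to $r_0^2(1-r_0^2)$.

### 1.1 Related Work

The closest work is Dicker & Erdogdu (2016). We use their estimator and their idea of passing from fixed to random effects by orthogonal invariance. Jiang et al. (2016) and Hu & Li (2022) study this likelihood under other forms of misspecification. Spectral expressions for the precision of heritability estimates appear in Visscher & Goddard (2015) and Steinsaltz et al. (2018). Without sparsity, the minimax squared error under random sampling has order $\min\{1,n^{-1}+p/n^2\}$ (Dicker, 2014; Verzelen & Gassiat, 2018; see also Kong & Valiant, 2018). None of these papers allows the sample to be chosen sequentially.

Choosing whom to measure is an established idea in genetics. It is used for mapping loci (Jin et al., 2004; Sen et al., 2009) and for prediction (Rincent et al., 2012). Recall-by-genotype studies recruit from the tails of a genetic score (Corbin et al., 2018), and our second stage does the same. What is new here is the effect of such sampling on variance estimation, and its optimality.

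In active learning, Riquelme et al. (2017) select extreme predictors to estimate regression coefficients, and Zrnic & Candès (2024) choose labels for low-dimensional inference. Balcan et al. (2012) study pool-based testing of Gaussian halfspaces. They obtain a lower bound of order $p^{1/3}$ and an upper bound of order $p^{1/2}$ on the number of labels, up to logarithms. Like them, we control all subsets of the pool at once. Our other main tool is the missing information identity of Louis (1982).

### 1.2 Overview of the Paper

Section 2 defines the model. Section 3 shows that a design affects the information through a single number, its *gain*. Section 4 proves asymptotic normality of the MLE and computes the gain of two-stage designs (Theorems 1–2). Section 5 gives the optimal variance (Theorem 3), and Section 6 gives the minimax rate in every dimension (Theorem 4). Section 7 discusses what remains open.

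## 2 PRELIMINARIES

The *pool* consists of independent vectors $x_1,\dots,x_N\sim N(0,I_p)$, with $N\ge n$. A *design* chooses distinct indices $j_1,\dots,j_n$ and observes
$$y_i=x_{j_i}^\top\beta+\epsilon_i,\qquad i=1,\dots,n.\tag{1}$$
The index $j_i$ may depend on the whole pool, on $y_1,\dots,y_{i-1}$, and on an independent random seed. The errors are iid $N(0,\sigma_0^2)$ and independent of the pool and the seed. The data $\mathcal D$ consist of the pool, the seed and $y$. Let $X$ be the $n\times p$ matrix of chosen rows, and put
$$G=XX^\top/p,\qquad L=\log(eN/n).$$

A design is *blind* if its indices do not depend on $y$. It is *invariant* if its indices are unchanged when one orthogonal transformation is applied to all the $x_j$, and when $y$ is multiplied by a positive constant. Our lower bounds do not require invariance.

In the *fixed-effects model*, $\beta$ is non-random, and we set $\tau_0^2=\|\beta\|^2$, $\eta_0^2=\tau_0^2/\sigma_0^2$ and $r_0^2=\eta_0^2/(1+\eta_0^2)$. As a tool, we also use the *random-effects model*, where $\beta\sim N\{0,(\sigma_0^2\eta_0^2/p)I\}$ independently of the pool, seed and errors.

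We use coordinates $\phi=(\log\sigma^2,\log\eta^2)$. The MLE $\hat\phi$ maximizes
$$\ell(\phi)=-\frac n2\log\sigma^2-\frac12\log\det(I+\eta^2G)-\frac12q(\phi),\qquad q(\phi)=\frac{y^\top(I+\eta^2G)^{-1}y}{\sigma^2},$$
over $\sigma^2>0$ and $\eta^2\in H$, where $H\subset(0,\infty)$ is a compact interval. Ties go to the smallest $\eta^2$. Except in Section 6, limits are taken under the following assumption.

**(A)** $p/n\to\rho\in(0,\infty)$ and $\log N=o(n)$. The true parameter $\phi_0$ may depend on $n$, but it converges, and $\lim\eta_0^2$ is interior to $H$. Limiting quantities are evaluated at $\lim\phi_0$.

Let $F_\rho$ be the Marčenko-Pastur limit of the spectrum of $G$ under random sampling. It has mean 1 and variance $1/\rho$. With $t(s)=\eta_0^2s/(1+\eta_0^2s)$, define
$$\mu=\int t\,dF_\rho,\qquad \Delta=\int(t-\mu)^2\,dF_\rho,\qquad \gamma^*=\int t(1-t)\,dF_\rho .$$
The quadratic equation for the Stieltjes transform of $F_\rho$ shows that $\mu$ is the root in $(0,\min\{1,\rho\})$ of
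$$\mu=\eta_0^2(1-\mu)(1-\mu/\rho).\tag{2}$$
Since $\gamma^*=\partial\mu/\partial\log\eta_0^2=\mu(1-\mu)-\Delta$, differentiating (2) gives
$$\Delta=\frac{\mu^2(1-\mu)^2}{\rho-\mu^2},\qquad \gamma^*=\frac{\mu(1-\mu)(\rho-\mu)}{\rho-\mu^2}.\tag{3}$$
Finally, define
$$\mathcal I_\gamma=\frac12\begin{bmatrix}1&\mu\\ \mu&\mu^2+\Delta+2\gamma\end{bmatrix},\qquad \Psi_\gamma=\mathcal I_\gamma^{-1}-\frac2\rho\begin{bmatrix}0&0\\0&1\end{bmatrix},$$
the latter for $\gamma\ge0$. In these coordinates, $\Psi_0$ is the asymptotic covariance found by Dicker & Erdogdu. Throughout, $g(\phi)$ denotes either $\sigma^2$ or $r^2$, and $v_\gamma=\nabla g^\top\Psi_\gamma\nabla g$. Explicitly,
$$v_\gamma(\sigma^2)=2\sigma_0^4\Big(1+\frac{\mu^2}{\Delta+2\gamma}\Big),\qquad v_\gamma(r^2)=2r_0^4(1-r_0^2)^2\Big(\frac1{\Delta+2\gamma}-\frac1\rho\Big).\tag{4}$$
Both are strictly decreasing in $\gamma$.

## 3 A MISSING INFORMATION ARGUMENT

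We begin with the features of $X$ that selection cannot change.

**Lemma 1.** *(a) Assume (A), and let $f$ be $t$, $t^2$, or $s\mapsto\log(1+\eta^2s)$ with $\eta^2$ converging in $(0,\infty)$. For every sequence of designs, $n^{-1}\operatorname{tr}f(G)\to\int f\,dF_\rho$ in $L^2$.*

*(b) For all $n,p,N$, every design and every $x>0$, with probability at least $1-2e^{-x^2/2}$ the square roots of all eigenvalues of $XX^\top$ are within $\sqrt n+\sqrt{2nL}+x$ of $\sqrt p$.*

*Proof.* There are at most $e^{nL}$ subsets of size $n$. For a fixed subset we argue as in Guionnet & Zeitouni (2000). The map $x\mapsto f(x^2)$ is Lipschitz. By the Hoffman-Wielandt inequality for singular values, $n^{-1}\operatorname{tr}f(G)$ is therefore a $C(np)^{-1/2}$-Lipschitz function of $X$. Its mean tends to $\int f\,dF_\rho$ by the Marčenko-Pastur theorem, since $f(s)=O(\sqrt s)$ and $E\operatorname{tr}G=n$. By Gaussian concentration, some subset deviates from this mean by more than $x$ with probability at most $2\exp(nL-cnpx^2)$. As $L=o(p)$, (a) follows.

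For a fixed subset, the square roots in (b) are within $\sqrt n+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001). A union bound gives (b). ∎

For the rest of this section we work in the random-effects model. Given $\beta$, the pool and the seed, the density of $y$ is $(2\pi\sigma^2)^{-n/2}\exp\{-\|y-X\beta\|^2/(2\sigma^2)\}$. Here $X$ is a function of $y$, but this does not affect integration over $\beta$ at fixed $y$. Thus, for every design, $\ell$ is the log-likelihood and
$$\beta\mid\mathcal D\sim N(b,\sigma_0^2T/\lambda),\qquad \lambda=\frac p{\eta_0^2},\quad T=(I+X^\top X/\lambda)^{-1},\quad b=TX^\top y/\lambda .\tag{5}$$
The vector $b$ is the ridge estimate, and $0\preceq T\preceq I$.

Let $A=\|\epsilon\|^2/\sigma_0^2-n$ and $B=\lambda\|\beta\|^2/\sigma_0^2-p$. These are independent centered chi-squared variables. If $\beta$ were observed, the score would be $S^c=\frac12(A+B,\,B)^\top$, and
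$$\frac1n\operatorname{Cov}(S^c)\to\mathcal I^c=\frac12\begin{bmatrix}1+\rho&\rho\\ \rho&\rho\end{bmatrix}.$$
The actual score is $S=\nabla\ell(\phi_0)=E(S^c\mid\mathcal D)$. The key quantity is
$$W_n=\frac{\lambda}{n\sigma_0^2}\,b^\top Tb\ \ge0,$$
which is proportional to the posterior variance of $b^\top\beta$.

**Lemma 2.** *For every design and all $n,p,N$, put*
$$J_n=\frac12\begin{bmatrix}1&n^{-1}\operatorname{tr}t(G)\\ n^{-1}\operatorname{tr}t(G)&n^{-1}\operatorname{tr}(2t-t^2)(G)-2W_n\end{bmatrix}.$$
*Then $\operatorname{Cov}(S^c\mid\mathcal D)=\operatorname{Cov}(S^c)-nJ_n$, $\ \operatorname{Cov}(S)=nEJ_n$, and*
$$-\nabla^2\ell(\phi_0)=nJ_n+\begin{bmatrix}S_1&S_2\\S_2&S_2\end{bmatrix}.$$

*Proof.* By (5), $\beta=b+\sigma_0(T/\lambda)^{1/2}\zeta$, with $\zeta\sim N(0,I_p)$ independent of $\mathcal D$. Completing the square gives $A+B+n+p=q(\phi_0)+\|\zeta\|^2$. Hence
$$S^c-S=\Big(\tfrac12(\|\zeta\|^2-p),\ \ \tfrac12(\zeta^\top T\zeta-\operatorname{tr}T)+\sigma_0^{-1}\lambda^{1/2}b^\top T^{1/2}\zeta\Big)^\top.\tag{6}$$
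The conditional variances of the two entries are $p/2$ and $\frac12\operatorname{tr}T^2+nW_n$, and their conditional covariance is $\frac12\operatorname{tr}T$. Also $\operatorname{tr}T=p-\operatorname{tr}t(G)$ and $\operatorname{tr}T^2=p-\operatorname{tr}(2t-t^2)(G)$. This proves the first identity, and the law of total covariance gives the second.

The negative Hessian with $\beta$ observed is $\operatorname{Cov}(S^c)+\left[\begin{smallmatrix}S^c_1&S^c_2\\S^c_2&S^c_2\end{smallmatrix}\right]$. By Louis's identity, $-\nabla^2\ell(\phi_0)$ is its conditional mean minus $\operatorname{Cov}(S^c\mid\mathcal D)$. ∎

Since $\operatorname{Cov}(S)\preceq\operatorname{Cov}(S^c)$, we have $S=O_P(\sqrt n)$ under (A). Moreover, $2S_1=q(\phi_0)-n$ and $2S_2=\lambda\|b\|^2/\sigma_0^2-\operatorname{tr}t(G)$. Lemma 1 now shows that, for every sequence of designs,
$$\frac{q(\phi_0)}n\to1,\qquad \frac{\lambda\|b\|^2}{n\sigma_0^2}\to\mu,\qquad J_n-\mathcal I_{\gamma^*-W_n}\to0\qquad\text{in }L^2.\tag{7}$$

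We say that a sequence of designs has **gain** $\gamma$ if $\gamma^*-W_n\to\gamma$ in probability under the random-effects model. No gain exceeds $\gamma^*$.

Blind designs have gain zero. Indeed, for such a design $b\mid X\sim N\{0,\sigma_0^2(I-T)/\lambda\}$. So, given $X$, $W_n$ is a standard Gaussian quadratic form with matrix $T(I-T)/n$, and
$$W_n=n^{-1}\operatorname{tr}(t-t^2)(G)+O_{L^2}(n^{-1/2})\to\gamma^*\quad\text{in }L^2.\tag{8}$$

## 4 ASYMPTOTIC PROPERTIES

### 4.1 Consistency and Asymptotic Normality

Under an adaptive design, $y$ is not Gaussian given $X$, so the usual results for quadratic forms in $y$ are unavailable. We obtain consistency from the sequential form of the likelihood, and normality by removing the term (6) from $S^c$.

**Lemma 3.** *Assume (A) and the random-effects model. For every sequence of designs, $\hat\phi-\phi_0\to0$ in probability.*

*Proof.* Fix $\phi\ne\lim\phi_0$. Given the past, $y_i$ is normal under $\phi$, with a variance $V_i(\phi)$. These variances satisfy $\prod_{i\le j}V_i(\phi)=\sigma^{2j}\det(I+\eta^2G_j)$, where $G_j$ is formed from the first $j$ rows.

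Put $d_i=\log\{V_i(\phi)/V_i(\phi_0)\}$ and $\psi(x)=\frac12\log\cosh(x/2)$. Two normal laws with log variance ratio $d_i$ have Hellinger affinity at most $e^{-\psi(d_i)}$, whatever their means. Successive conditioning gives
$$E\exp\Big[\tfrac12\{\ell(\phi)-\ell(\phi_0)\}+\sum_{i\le n}\psi(d_i)\Big]\le1.\tag{9}$$
For $a\in(0,1]$, Lemma 1 applied to the first $j=\lfloor an\rfloor$ rows gives
$$\frac1j\sum_{i\le j}d_i\to d(a)=\log\frac{\sigma^2}{\sigma_0^2}+\int\log\frac{1+\eta^2s}{1+\eta_0^2s}\,dF_{\rho/a}(s).$$

Some $d(a)$ is nonzero. This is clear if $\eta^2=\eta_0^2$. Otherwise the integrand is bounded and strictly convex or strictly concave. Since $F_{\rho/a}$ tends to the point mass at 1 as $a\to0$, Jensen's inequality gives $d(0+)\ne d(1)$. As $\psi$ is convex and nonnegative, (9) and Markov's inequality yield
$$n^{-1}\{\ell(\phi)-\ell(\phi_0)\}\le-2a\psi\{d(a)\}+o_P(1),$$
with a strictly negative constant.

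It remains to make this uniform. Diagonalizing $G$ shows that $|\log\{q(\phi)/q(\phi_0)\}|\le\|\phi-\phi_0\|_1$. It also shows that the derivatives of $\ell$ of orders one to three are bounded by $C\{n+q(\phi)\}$. Since $q(\hat\phi)=n$ and $\hat\eta^2\in H$, (7) implies that, with probability tending to one, $\hat\phi$ lies in a fixed compact rectangle on which these derivatives are at most $Cn$. A finite covering of this rectangle, minus a neighborhood of $\lim\phi_0$, completes the proof. ∎

**Theorem 1.** *Assume (A), and consider invariant designs with gain $\gamma\ge0$. In the fixed-effects model,*
$$\sqrt n(\hat\phi-\phi_0)\to N(0,\Psi_\gamma)$$
*in distribution, and $-n^{-1}\nabla^2\ell(\hat\phi)\to\mathcal I_\gamma$ in probability.*

*Proof. Step 1: the score under random effects.* Fix $h\in\mathbb R^2$. After diagonalizing $T$ in (6), $h^\top(S^c-S)/\sqrt n$ has the form $\sum_{j\le p}\{a_j\zeta_j+c_j(\zeta_j^2-1)\}$. The coefficients are functions of $\mathcal D$, with $|c_j|\le Cn^{-1/2}$ and $\sum a_j^2=h_2^2W_n$. For a standard normal $\zeta_j$,
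$$Ee^{i\{a\zeta_j+c(\zeta_j^2-1)\}}=(1-2ic)^{-1/2}\exp\Big\{-ic-\frac{a^2}{2(1-2ic)}\Big\}=e^{-c^2-a^2/2+O(|c|^3+|c|a^2)}.$$
By Lemma 2 and (7), it follows that
$$E\{e^{ih^\top(S^c-S)/\sqrt n}\mid\mathcal D\}\to e^{-h^\top(\mathcal I^c-\mathcal I_\gamma)h/2}\quad\text{in probability}.$$
The limit is non-random and nonzero, $S$ is a function of $\mathcal D$, and $S^c/\sqrt n\to N(0,\mathcal I^c)$. Therefore $Ee^{ih^\top S/\sqrt n}\to e^{-h^\top\mathcal I_\gamma h/2}$. The same display shows that $S/\sqrt n$ and $(S^c-S)/\sqrt n$ converge jointly to independent normal vectors.

*Step 2: the MLE under random effects.* Lemmas 2–3 and the bound on third derivatives give $-n^{-1}\nabla^2\ell(\hat\phi)\to\mathcal I_\gamma$ and $\sqrt n(\hat\phi-\phi_0)=\mathcal I_\gamma^{-1}S/\sqrt n+o_P(1)$.

Let $U_1\sim N(0,2)$ and $U_2\sim N(0,2/\rho)$ be the independent limits of $A/\sqrt n$ and $\sqrt nB/p$. Let $U_0$ be the limit of $\{\mathcal I_\gamma^{-1}S-(\mathcal I^c)^{-1}S^c\}/\sqrt n$. By Step 1, $U_0$ is normal with covariance $\mathcal I_\gamma^{-1}-(\mathcal I^c)^{-1}$. It is uncorrelated with the limit of $S^c/\sqrt n$, and hence independent of $(U_1,U_2)$. Since $(\mathcal I^c)^{-1}=2\left[\begin{smallmatrix}1&-1\\-1&1+1/\rho\end{smallmatrix}\right]$,
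$$\sqrt n(\hat\phi-\phi_0)\to U_0+(U_1,\ U_2-U_1)^\top.\tag{10}$$

*Step 3: fixed effects.* Let $P$ be the random-effects law and put $\chi^2=1+B/p$. Let $Q$ be the same law, except that $\epsilon\mid\beta\sim N(0,\chi^2\sigma_0^2I)$. Under $Q$, the vector $\beta/\chi$ is uniform on the sphere of radius $\sigma_0\eta_0$, and $\epsilon/\chi\sim N(0,\sigma_0^2I)$ is independent of it. The design chooses the same rows from $y/\chi$ as from $y$. By orthogonal invariance, the fixed-effects law of $(G,y)$ does not depend on the direction of $\beta$. It is therefore the $Q$-law of $(G,y/\chi)$. In particular, the fixed-effects law of $\hat\phi$ is the $Q$-law of $\hat\phi-(\log\chi^2,0)^\top$.

Under $P$, we have $\sqrt n\log\chi^2\to U_2$ and
$$\log\frac{dQ}{dP}=-\frac n2\log\chi^2-\frac{n+A}2(\chi^{-2}-1)\to\frac{U_1U_2}2-\frac{U_2^2}4,$$
jointly with (10). The exponential of this limit has mean one. By Le Cam's first and third lemmas (Van der Vaart, 2000, Ch. 6), $Q$ is contiguous to $P$, and limits under $Q$ are obtained by tilting with this exponential.

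After tilting, $U_0$ keeps its law and is independent of $U_1-U_2\sim N(0,2)$. The fixed-effects limit is thus $U_0+(U_1-U_2)(1,-1)^\top$, whose covariance is $\Psi_\gamma$. Finally, $\nabla^2\ell(\hat\phi)$ is unchanged when $y$ is rescaled, so its convergence transfers by contiguity. ∎

Theorem 1 shows that standard errors should be based on the observed information. The spectral formula for the information converges to $\mathcal I_0$ under every design, and so misses the gain entirely.

### 4.2 Two-Stage Designs

To make $W_n$ small, one should measure $\beta$ accurately in the direction of $b$. This suggests the following invariant design.

1. Measure the first $n_1=n-m$ members of the pool. Compute the MLE $\hat\eta_1^2$ from these data, and let $u$ be the unit vector along their ridge estimate with penalty $p/\hat\eta_1^2$.
2. Measure the $m$ remaining members with the largest values of $|x_j^\top u|$.

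Write $X_1,X_2$ for the two blocks of $X$, and $\Pi=I-uu^\top$. Selection involves only the components along $u$. Hence, for any unit vector $u$ computed from the first stage,
$$X_2=\xi u^\top+Z\Pi.\tag{11}$$
Here $\xi$ consists of the $m$ largest in absolute value of $N-n_1$ iid standard normals, and $Z$ is an $m\times p$ standard Gaussian matrix. The two are independent of each other, and jointly independent of $\beta$ and the first stage.

We will use the bound
$$E\|\xi\|^{-2}\le\frac C{mL},\qquad m\ge5.\tag{12}$$
To prove it, let $a=(N-n_1)/m\ge N/n$. Since $\|\xi\|^2$ dominates a chi-squared variable with $m$ degrees of freedom, $E\|\xi\|^{-4}\le C/m^2$. This suffices for bounded $a$. For large $a$, the number of squared normals exceeding $\log a$ is binomial with mean at least $ma^{1/3}\ge2m$. By Chebyshev's inequality, it is below $m$ with probability at most $4a^{-1/3}$. The Cauchy-Schwarz inequality then gives $E\|\xi\|^{-2}\le(m\log a)^{-1}+Cm^{-1}a^{-1/6}$, as required.

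**Theorem 2.** *Assume (A).*

*(a) If $m/n\to0$ and $mL/n\to\infty$, then the two-stage design has gain $\gamma^*$. When $N/n\to\infty$, one may take $m=\lceil n/\sqrt L\rceil$.*

*(b) Suppose that $m/n\to\alpha\in(0,1)$ and $N/n\to k\in(1,\infty)$. Let $\mu_1$ be the value of $\mu$ at aspect ratio $\rho/(1-\alpha)$. Let $\kappa=E(\zeta^2\mid|\zeta|>z)$, where $\zeta\sim N(0,1)$ and $P(|\zeta|>z)=\alpha/(k-1+\alpha)$. Then the gain is*
$$\gamma=\frac{(1-\alpha)(\rho-\mu)(\kappa-1)(\mu_1-\mu)^2}{\alpha\mu\{\mu+\kappa(\mu_1-\mu)\}}>0.\tag{13}$$

*Proof.* Work in the random-effects model. In case (a), set $\alpha=0$ and $\mu_1=\mu$. Let $b_1,T_1$ be the first-stage versions of $b,T$. By (7), $\lambda\|b_1\|^2/(n\sigma_0^2)\to(1-\alpha)\mu_1$. Replacing the penalty $\lambda$ by $\hat\lambda$ moves $b_1$ by at most $|\lambda/\hat\lambda-1|\,\|b_1\|$. So Lemma 3 gives $\|u-b_1/\|b_1\|\|\to0$ in probability.

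Given the pool and the first-stage outcomes, $b-b_1\sim N\{0,\sigma_0^2(T_1-T)/\lambda\}$. This covariance has norm $O(1/n)$, so $W_n$ concentrates at its conditional mean:
$$W_n=(1-\alpha)\mu_1\,u^\top Tu+n^{-1}\operatorname{tr}\{T(T_1-T)\}+o_P(1).\tag{14}$$

*(a)* The trace term is at most $m/n$, because $T_1-T$ has rank at most $m$. By (11), $x=X_2^\top\xi/\|\xi\|$ equals $\|\xi\|u+\Pi z_0$, with $z_0\sim N(0,I_p)$. Since $xx^\top\preceq X^\top X$, we have $x^\top Tx\le\lambda$. The triangle inequality gives
$$\|\xi\|\,(u^\top Tu)^{1/2}\le\sqrt\lambda+\|z_0\|=O_P(\sqrt n).$$
By (12), $n/\|\xi\|^2\to0$ in probability. Hence $W_n\to0$.

*(b)* Let $T^\circ$ be defined as $T$, with $Z$ in place of $X_2$. It is based on an ordinary Gaussian matrix. Given $(X_1,Z)$, we have $b_1\sim N\{0,\sigma_0^2(I-T_1)/\lambda\}$, so
$$(1-\alpha)\mu_1\,u^\top T^\circ u=n^{-1}\operatorname{tr}\{T^\circ(I-T_1)\}+o_P(1).\tag{15}$$
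The matrix $T-T^\circ$ has rank at most two, and $n^{-1}\operatorname{tr}\{T^\circ(I-T^\circ)\}\to\gamma^*$. Thus (14)–(15) give
$$\gamma^*-W_n=(1-\alpha)\mu_1\,(u^\top T^\circ u-u^\top Tu)+o_P(1).\tag{16}$$

We first evaluate $u^\top T^\circ u$. Let $z_i^\top$ be the rows of $Z$, and let $T^\circ_{-i}$ omit row $i$. The resolvent and Sherman-Morrison identities give
$$\operatorname{tr}(T_1-T^\circ)=\sum_{i\le m}\frac{z_i^\top T^\circ_{-i}T_1z_i/\lambda}{1+z_i^\top T^\circ_{-i}z_i/\lambda}.$$
Each quadratic form is within $O_{L^2}(\sqrt n)$ of the trace of its matrix, and restoring row $i$ changes that trace by at most one. By (2), $\operatorname{tr}T^\circ/\lambda\to\mu/(1-\mu)$ and $(1-\mu)n/\lambda\to\mu/(\rho-\mu)$. Dividing by $n$, we get
$$\mu-(1-\alpha)\mu_1=\frac{\alpha\mu}{\rho-\mu}\cdot\frac1n\operatorname{tr}(T^\circ T_1)+o_P(1).$$
Substituting this and $n^{-1}\operatorname{tr}T^\circ\to\rho-\mu$ in (15) gives
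$$u^\top T^\circ u\to\frac{(\rho-\mu)(\mu_1-\mu)}{\alpha\mu\mu_1}.\tag{17}$$
The limit is positive, since the root of (2) increases strictly with $\rho$.

Next we compare $u^\top Tu$ with $u^\top T^\circ u$. In an orthonormal basis starting with $u$, write $\lambda I+X_1^\top X_1=\left[\begin{smallmatrix}a&c^\top\\c&D\end{smallmatrix}\right]$ and $Z=[\xi^\circ,Z_\perp]$, so that $X_2=[\xi,Z_\perp]$. The Schur complement formula gives
$$\frac\lambda{u^\top Tu}=a_0-2w^\top\xi+\xi^\top M\xi,$$
where $M=(I+Z_\perp D^{-1}Z_\perp^\top)^{-1}$, $w=Z_\perp(D+Z_\perp^\top Z_\perp)^{-1}c$, and $a_0$ does not involve $\xi$. The same formula holds for $T^\circ$ with $\xi^\circ$ in place of $\xi$.

Now $\|w\|\le\|c\|/\sqrt\lambda=O_P(\sqrt n)$ and $0\preceq M\preceq I$. Also $\|\xi\|^2/m\to\kappa$ and $\|\xi^\circ\|^2/m\to1$. The matrix $Z_\perp$ is invariant under left rotations and independent of $(\xi,\xi^\circ)$ and the first stage. Hence $w^\top\xi=O_P(\sqrt n)$ and $\xi^\top M\xi=\|\xi\|^2\operatorname{tr}M/m+O_P(\sqrt n)$, and likewise for $\xi^\circ$.

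The diagonal entries of $M$ are $\{1+z_{\perp,i}^\top(D+\sum_{j\ne i}z_{\perp,j}z_{\perp,j}^\top)^{-1}z_{\perp,i}\}^{-1}$. By interlacing, the inverse matrix here has trace $\operatorname{tr}T^\circ/\lambda+O(1/n)$. So $\operatorname{tr}M/m\to1-\mu$, and
$$\frac1{u^\top Tu}-\frac1{u^\top T^\circ u}\to\frac{\alpha(\kappa-1)\mu}{\rho-\mu}.\tag{18}$$
Inserting (17)–(18) in (16) gives (13). ∎

## 5 THE OPTIMAL VARIANCE

### 5.1 Local Minimax Risk

We now compare these designs with all designs and all estimators. Fix $\phi_0$ and define, in the fixed-effects model,
$$\mathcal R_n(\delta)=\inf_{\text{design}}\ \inf_{\hat g}\ \sup_{(\beta,\sigma^2):\,\|\phi-\phi_0\|\le\delta}\ nE\{\hat g-g(\phi)\}^2 .$$
The supremum includes all directions of $\beta$. We say that the local minimax risk is $v$ if $\liminf_n\mathcal R_n(\delta)$ and $\limsup_n\mathcal R_n(\delta)$ both tend to $v$ as $\delta\to0$.

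**Theorem 3.** *Assume (A).*

*(a) Over blind designs, the local minimax risk is $v_0$.*

*(b) If $N/n\to\infty$, then the local minimax risk over all designs is $v_{\gamma^*}$.*

*(c) If $N/n\to k<\infty$, then $\liminf_n\mathcal R_n(\delta)\ge v_{\gamma_k}>v_{\gamma^*}$ for every $\delta>0$, where*
$$\gamma_k=\gamma^*-\frac{\mu}{1+\eta_0^2s_k},\qquad s_k=\Big(1+\frac{1+\sqrt{2\log(ek)}}{\sqrt\rho}\Big)^2 .$$

*Proof. Lower bounds.* Let $\bar\gamma$ be $0$, $\gamma^*$ or $\gamma_k$ in the three cases. Note that $\gamma_k\ge0$, because $F_\rho$ is supported in $[0,s_k]$. At each parameter value, every admissible sequence of designs satisfies
$$\liminf_n EW_n\ge\gamma^*-\bar\gamma\tag{19}$$
under random effects. In case (a) this is (8), and in case (b) it is trivial. In case (c), use $T\succeq(1+\eta^2\|G\|)^{-1}I$, the second limit in (7), and Lemma 1(b).

Take a smooth prior density $\pi$ with finite Fisher information $I(\pi)$, supported within distance $\delta/2$ of $\phi_0$. Draw $\phi\sim\pi$, and then draw $\beta$ from the random-effects model. The van Trees inequality (Gill & Levit, 1995) states that, for every nonzero $h\in\mathbb R^2$,
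$$E\{\hat g-g(\phi)\}^2\ge\frac{(h^\top E\nabla g)^2}{h^\top\{E\operatorname{Cov}_\phi(S)+I(\pi)\}h}.$$
The matrices $\operatorname{Cov}_\phi(S)/n$ are uniformly bounded. Lemma 2, (7), (19) and Fatou's lemma therefore give
$$\liminf_n\,nE\{\hat g-g(\phi)\}^2\ge\frac{(h^\top E\nabla g)^2}{h^\top(E\,\mathcal I_{\bar\gamma})h}.\tag{20}$$

Given $(\beta,\sigma^2)$, the data follow the fixed-effects model with parameter $\phi'=\phi+(0,\log(1+B/p))^\top$. We may truncate $\hat g$ to the range of $g$ on the $\delta$-ball. The point $\phi'$ leaves this ball with exponentially small probability, and $g(\phi')$ is bounded. So $nE\{\hat g-g(\phi')\}^2$ is at most the maximal scaled risk of $\hat g$ plus $o(1)$. We may assume that this quantity is bounded.

Writing $g_2=\partial g/\partial\phi_2$, we have
$$\hat g-g(\phi)=\{\hat g-g(\phi')\}+g_2(\phi')B/p+O_{L^2}(1/n).$$
The first two terms are asymptotically orthogonal. To see this, integrate the $\phi_2$-derivative of the joint density of $(\phi,\beta)$ over $\phi_2$. This gives
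$$E(B\mid\beta,\sigma^2)=-2E(\partial_2\log\pi\mid\beta,\sigma^2),$$
which is bounded in $L^2$. Given $(\beta,\sigma^2)$, the point $\phi'$ is fixed and $\mathcal D$ is independent of $B$. The cross moment is therefore $O(n^{-3/2})$, and
$$nE\{\hat g-g(\phi')\}^2=nE\{\hat g-g(\phi)\}^2-(2/\rho)Eg_2(\phi)^2+o(1).$$
Combine this with (20), shrink the support of $\pi$ to $\phi_0$, and take $h=\mathcal I_{\bar\gamma}^{-1}\nabla g(\phi_0)$. We obtain $\liminf_n\mathcal R_n(\delta)\ge v_{\bar\gamma}$.

*Upper bounds.* Use random sampling in case (a), and the design of Theorem 2(a) in case (b). Theorem 1 gives the limit $N(0,v_{\bar\gamma})$ for $\sqrt n\{g(\hat\phi)-g(\phi)\}$ along every convergent parameter sequence in a small $\delta$-ball. Only the tails need attention.

The first $\lceil n/2\rceil$ observations form a random sample. On this sample, the moment estimators of $\sigma^2$ and $\tau^2$ in Dicker (2014) are unbiased with variance $O(1/n)$. They are Gaussian polynomials of degree at most four, so hypercontractivity bounds their fourth central moments by $C/n^2$. Applying a Lipschitz extension of $g$, viewed as a function of $(\sigma^2,\tau^2)$, gives an estimator $\tilde g$ with $E(\tilde g-g)^4\le C/n^2$ on the ball.

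Let $\hat g$ be the projection of $g(\hat\phi)$ onto $[\tilde g-K/\sqrt n,\ \tilde g+K/\sqrt n]$. If this interval contains $g$, then the error is at most $\min\{|g(\hat\phi)-g|,\,2K/\sqrt n\}$. Otherwise it is at most $2|\tilde g-g|$. Hence
$$nE(\hat g-g)^2\le E\min\big[n\{g(\hat\phi)-g\}^2,\,4K^2\big]+C/K^2.$$
Take the supremum over the ball, and let $n\to\infty$, $K\to\infty$ and $\delta\to0$, in that order. ∎

### 5.2 Comparison to Random Sampling

By (3), the optimal design replaces the denominator $\Delta$ in (4) by $2\mu(1-\mu)-\Delta$. The first has order $1/\rho$ for large $\rho$, while the second is at least $\mu(1-\mu)$. Since (2) gives $\mu\le r_0^2$,
$$v_{\gamma^*}(\sigma^2)\le2\sigma_0^4(1+\eta_0^2)\qquad\text{for every }\rho .$$
As $\rho\to\infty$, we have $\mu\to r_0^2$, and
$$v_0(\sigma^2)\sim2\rho\,\sigma_0^4(1+\eta_0^2)^2,\qquad v_{\gamma^*}(\sigma^2)\to\sigma_0^4(2+\eta_0^2),$$
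$$v_0(r^2)\sim2\rho,\qquad v_{\gamma^*}(r^2)\to r_0^2(1-r_0^2).$$

The optimum is the same for $N=n\log n$ as for $N=e^{\sqrt n}$. It is approached slowly, since Theorem 3(c) leaves a gap of order at least $1/\log k$. Nevertheless, Table 1 shows substantial improvements from small pools. A pool of size $10n$ reduces the asymptotic variance of $\hat r^2$ by a factor of 2.9. The limiting factor in this example is 41.

Table 1: Asymptotic variances of the MLE for $\rho=5$, $\sigma_0^2=1$ and $r_0^2=1/2$, evaluated from (4) and (13). The two-stage designs use $\alpha=1/2$.

| Design | $v_\gamma(\sigma^2)$ | $v_\gamma(r^2)$ |
|---|---|---|
| Random sampling (optimal among blind designs) | 36.7 | 9.57 |
| Two-stage, $N=2n$ | 23.0 | 5.79 |
| Two-stage, $N=10n$ | 14.1 | 3.32 |
| Two-stage, $N=100n$ | 10.0 | 2.20 |
| Optimal, $N/n\to\infty$ | 2.9 | 0.23 |

## 6 MINIMAX RATES IN EVERY DIMENSION

We now drop assumption (A), and ask how large the pool must be to offset a given number of predictors.

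**Theorem 4.** *Let $\Theta\subset(0,\infty)^2$ be a compact rectangle with nonempty interior. For all $p\ge1$ and $N\ge n\ge1$, in the fixed-effects model,*
$$\inf_{\text{design}}\ \inf_{\hat g}\ \sup_{(\beta,\sigma^2):\,(\sigma^2,\eta^2)\in\Theta}E(\hat g-g)^2\ \asymp\ \min\Big\{1,\ \frac1n+\frac p{n^2\log(eN/n)}\Big\},$$
*with constants depending only on $\Theta$.*

*Proof. Upper bound.* A constant estimator has bounded risk, so we may assume $n\ge10$. Use two stages with $m=\lfloor n/2\rfloor$ and outcome vectors $y^{(1)},y^{(2)}$. This time take $u=w/\|w\|$, where $w=X_1^\top y^{(1)}/n_1$. Put
$$\hat\tau^2=\|w\|\,\xi^\top y^{(2)}/\|\xi\|^2 .$$
By (11), given the first stage and $\xi$, this estimator is normal with mean $w^\top\beta$ and variance $\|w\|^2(\sigma^2+\|\Pi\beta\|^2)/\|\xi\|^2$.

The variable $w^\top\beta$ is an average of $n_1$ iid terms with mean $\tau^2$ and bounded variance. Also $E\|w\|^2\le C(1+p/n)$, and $\xi$ is independent of $w$. By (12),
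$$E(\hat\tau^2-\tau^2)^2\le\frac Cn+\frac{C(1+p/n)}{nL}.$$
The statistic $\|y^{(1)}\|^2/n_1$ estimates $\sigma^2+\tau^2$ with squared error $O(1/n)$. On $\Theta$, $g$ is a Lipschitz function of $(\tau^2,\sigma^2+\tau^2)$. Applying a Lipschitz extension to the two estimators proves the upper bound.

*Lower bound.* Let $\mathcal R$ be the minimax risk. First fix $\beta$ and let $\sigma^2$ vary in a small interval, staying inside $\Theta$. Under every design the information for $\log\sigma^2$ is $n/2$, and $g$ has nonzero derivative along this path. The van Trees inequality gives $\mathcal R\ge c/n$. This settles the case $p\le nL$.

Now suppose that $p>nL$. Consider the random-effects model along the path $\sigma^2=\sigma_0^2-x$, $\tau^2=\tau_0^2+x$. Here $(\sigma_0^2,\eta_0^2)$ is the center of $\Theta$, and $x$ ranges over a small fixed interval that keeps the path in the interior of $\Theta$. Put $V=\sigma^2I+\tau^2G$, so that $\partial V/\partial x=G-I$. Then
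$$-\frac{\partial^2\ell}{\partial x^2}=y^\top\{V^{-1}(G-I)\}^2V^{-1}y-\frac12\operatorname{tr}\{V^{-1}(G-I)\}^2\le\frac{\|G-I\|^2}{\sigma^4}\,q .$$
At the true parameter, Lemma 2 gives $Eq^2=n^2+2n$. Lemma 1(b) gives $E\|G-I\|^4\le C(nL/p)^2$. By the Cauchy-Schwarz inequality, the information for $x$ is at most $Cn^2L/p$ under every design.

Both choices of $g$ are non-constant affine functions of $x$. With a fixed smooth prior on $x$, the van Trees inequality therefore gives
$$E\{\hat g-g(\phi)\}^2\ge c\min\{1,\ p/(n^2L)\}.$$
Truncate $\hat g$ to the range of $g$ on $\Theta$, and define $\phi'$ as in the proof of Theorem 3. Both $E\{g(\phi')-g(\phi)\}^2$ and the probability that the realized parameter leaves $\Theta$ are at most $C/p$. Hence
$$c\min\{1,\ p/(n^2L)\}\le2\mathcal R+C/p .$$
Since $1/p\le1/n\le\mathcal R/c$, the right side is at most a constant times $\mathcal R$. Together with $\mathcal R\ge c/n$, this proves the lower bound. ∎

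Taking $N=n$ recovers the known rate for random sampling. In general, the parametric rate is attainable exactly when $p=O(nL)$. As $n\to\infty$, uniformly consistent estimation is possible exactly when $p=o(n^2L)$. For example, with $N=p$ it is necessary and sufficient to measure $n\gg\sqrt{p/\log p}$ outcomes.

## 7 DISCUSSION

The Marčenko-Pastur variance of the MLE is locally minimax over all ways of choosing a sample in advance from a subexponential pool. Once the choice may depend on outcomes, any pool of size $kn$ with $k>1$ improves on it. When $N/n\to\infty$, one round of adaptation is asymptotically as good as a fully sequential design, and the likelihood needs no correction for selection.

Two questions remain. For a fixed ratio $N/n$, Theorems 2(b) and 3(c) do not match, and we have not found the exact optimal constant; additional stages may help there. Also, our proofs use isotropic Gaussian predictors, both in the transfer to fixed effects and in (11). Genotypes are discrete and correlated, and real cohorts contain relatives, whose presence can make blind selection useful. Lemma 2 holds for any pool, so it offers a starting point for that setting.
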